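# On the Limits of Feature Selection: Under Diffie–Hellman Assumptions, Irrelevant Features Can Be Easy to Tolerate and Hard to Discard

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng (1998) showed that when $r$ of $f$ features are relevant, feature selection with exact search has sample complexity logarithmic in $f$. We show that selection can be computationally infeasible even when that sample complexity is attainable in polynomial time by other means.

We construct hypothesis classes, over string-valued features, for which training error can be minimized in polynomial time on any given feature subset. They are learnable in polynomial time from $O(r\log f)$ noiseless examples under every distribution. Yet under the decisional Diffie–Hellman (DDH) assumption, for every constant $\xi>0$, there are problems with $r\le f^{\xi}$ on which any polynomial-time learner that discards more than a $\xi$ fraction of the features has error at least $1/2-o(1)$. Under subexponential DDH, $r$ can be polylogarithmic in $f$, and an efficient learner must still keep $f^{1-\xi}$ features.

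We also give an equally learnable class over Boolean features, with a fixed feature layout. On its hard problems, under the same assumptions, any set of at most $f^{1-\xi}$ features found in polynomial time is statistically independent of the label, except with negligible probability.

## 1 Introduction

A standard justification for feature selection is that it lets us learn in the presence of very many irrelevant features. Suppose the target depends on $r$ of $f$ features, through a hypothesis class of VC dimension $r_{VC}$. The ORDERED-FS algorithm of [Ng, 1998] then needs only $O(r_{VC}+r\log f)$ examples, so $f$ may be exponential in the sample size. This bound assumes an exact search over feature subsets. Ng regards practical search heuristics as attempts to reach it, and a heuristic that misses the optimal training error by $\varepsilon_+(r)$ pays that much more in the bound.

How far can this be made efficient? It cannot be expected to work for every class, since some classes appear hard to learn by any method. The most one could hope for is that selection adds no difficulty of its own. Our central question is therefore the following. *If a class can be learned in polynomial time from $O(r\log f)$ examples under every distribution, can it be learned in polynomial time using a small subset of the features?*

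Familiar examples suggest that it can. Winnow learns disjunctions from $O(r\log f)$ examples [Littlestone, 1988], and greedy set cover fits $m$ examples with $O(r\log m)$ features [Haussler, 1988]. A linear classifier with a large $\ell_1$ margin can be sparsified by sampling its weights.

We show that, under standard cryptographic assumptions, the answer is no. Our main construction lies within Ng's model. It treats features uniformly, and its base learner minimizes training error exactly in polynomial time. A polynomial-time learner that reads all the features attains Ng's sample bound on noiseless data under every distribution (Theorem 1). But on certain distributions, efficient learners that select features fail however many examples they draw (Theorem 2):

| assumption | $r$, and bits per feature | features an efficient learner must keep |
|---|---|---|
| DDH | at most $f^{\xi}$ | $(1-\xi)f$ |
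| subexponential DDH | $(\log f)^{O(1)}$ | $f^{1-\xi}$ |

The lower bound covers wrappers, filters and embedded methods, and it allows an arbitrary circuit as the final hypothesis. Theorem 3 gives a version for Boolean features in a fixed layout. There, with overwhelming probability, an efficiently selected set of $f^{1-\xi}$ features is useless even to a learner with unlimited time and data.

Many hardness results for selection are known. Set cover makes it hard to learn juntas by slightly larger juntas (see [Koch et al., 2023]). For sparse linear systems and regression, the number of variables is hard to approximate within $2^{\log^{1-\xi}f}$ [Amaldi and Kann, 1998, Foster et al., 2015], and within some power of $f$ under a projection games conjecture [Foster et al., 2015]. Secret sharing is used to prove hardness of learning in [Hirahara, 2022]. These results do not combine a large selection gap with an efficient learner of logarithmic sample complexity. Separations of proper from improper learning [Pitt and Valiant, 1988] restrict the form of the hypothesis, whereas we restrict only the number of its inputs. The constructions of [Decatur et al., 2000, Servedio, 2000, Blanc et al., 2025] show that efficiency can cost extra examples.

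Two works are closest in spirit. [Helmbold and Long, 2012] show that accurate classifiers may have to include many irrelevant variables when data are scarce, an obstacle that more data removes. [Garg et al., 2022] show from one-way functions that efficient learners may need polynomially more parameters than unbounded ones, on a specified family of distributions. To our knowledge, no superpolynomial gap in the number of features was known for a class that is efficiently learnable, under all distributions, from $\mathrm{poly}(r,\log f)$ examples.

The difficulty lies in the requirement "under all distributions." It is easy to secret-share the label among the irrelevant features, so that a learner who reads them all can predict it. But a distribution is free to corrupt those features, and a target that reads only $r$ features cannot prevent this. We therefore make the target inspect a few shares, at places determined by a secret key. Every input that passes the inspection reveals either its label or the key.

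Our ingredients are known:

- verifiable secret sharing [Shamir, 1979, Feldman, 1987, Pedersen, 1991] and ElGamal encryption [ElGamal, 1985];
- hash trees [Merkle, 1987], built from a hash whose collisions reveal a discrete logarithm [Chaum et al., 1991];
- a hidden path in a tree, as in somewhere statistically binding hashing [Hubáček and Wichs, 2015];
- the encoding of a secret as a small set whose moderately sized supersets reveal it [Umans, 1999, Ta-Shma and Zuckerman, 2004], with a decoder similar to the recursive ones of [Ngo et al., 2011].

## 2 Preliminaries

### 2.1 Feature selection

An input $x=(x_1,\dots,x_f)$ has $f\ge2$ features. Until Theorem 3, each feature is a finite binary string, or equivalently an integer. Examples $(x,c(x))$ are drawn independently, with $x\sim D$ and a binary target $c$. The error of $h$ is $\varepsilon(h)=\Pr_D[h(x)\ne c(x)]$. For a feature set $F$, the tuple $x|_F$ lists the features in $F$ in increasing order of index.

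As in [Ng, 1998], there is one class $H_r$ of functions of $r$ features for each $r$, and it may be applied to any feature set of that size. Its VC dimension is $r_{VC}$. Algorithms receive random examples and make no membership queries. A quantity is *negligible* if it is $f^{-\omega(1)}$. We write $[n]=\{1,\dots,n\}$, and logarithms are base 2.

We use three published results.

* **Winnow** [Littlestone, 1988]. A monotone conjunction of $s$ out of $N$ Boolean variables can be learned online with $O(s\log N)$ mistakes, in polynomial time per round.
* **Online to batch conversion** [Littlestone, 1989]. An online learner with mistake bound $M$ gives, with polynomial overhead, a learner that has error at most $\epsilon$ with probability $1-\delta$. It uses $O((M+\log(1/\delta))/\epsilon)$ examples, under any distribution.
* **Extractors** [Guruswami et al., 2009, Theorem 1.5]. For $2b\le n$ and $\eta>0$, there is a polynomial-time map that takes an $n$-bit source and an $O(\log(n/\eta))$-bit uniform seed and returns $b$ bits. Its output is within statistical distance $\eta$ of uniform whenever the source has min-entropy at least $2b$.

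### 2.2 Keys and the hardness assumption

Integers $(\lambda,k,d)$ are *admissible* if $\lambda\ge4$ is a power of two and
$$1\le d\le\lambda,\qquad \sqrt\lambda\le k<\lambda,\qquad (1-k/\lambda)^d\ge1/\lambda. \tag{1}$$

Let $p$ be a $\lambda$-bit prime such that $2p+1$ is prime. Let $G$ be the group of squares modulo $2p+1$. It has order $p$ and generator $g=4$. Operations on tuples over $G$ are coordinatewise. A *key* is a tuple
$$\pi=\big(\lambda,k,d,p,u,(K_{i,a})_{1\le i\le d,\ 0\le a\le\lambda}\big),\qquad u\in G\setminus\{1\},\quad K_{i,a}\in G^2,$$
with admissible $(\lambda,k,d)$. Its *trapdoor* is the nonzero $\tau\in\mathbb F_p$ with $u=g^\tau$. Put $\mathrm{Dec}(v,v')=v'v^{-\tau}$, and define $\mu_{i,a}\in\mathbb F_p$ by $\mathrm{Dec}(K_{i,a})=g^{\mu_{i,a}}$.

* The key *points to* $w\in[\lambda]^d$ if, for each $i$, we have $\mu_{i,0}=-1$, $\mu_{i,w_i}=1$, and all other $\mu_{i,a}=0$.
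* The key is *blank* if every $\mu_{i,a}=0$.

The **DDH assumption** (see [Boneh, 1998]) says that there is a randomized polynomial-time generator of such primes $p$ for which
$$(p,g^a,g^b,g^{ab})\quad\text{and}\quad(p,g^a,g^b,g^{b'})$$
can be distinguished in polynomial time only with advantage $\lambda^{-\omega(1)}$. Here $a\ne0$, $b$ and $b'$ are uniform in $\mathbb F_p$. **Subexponential DDH** says that, for some $\beta>0$ and all large $\lambda$, time $2^{\lambda^\beta}$ gives advantage at most $2^{-\lambda^\beta}$.

A *random key* with prescribed $\mu$ takes $p$ from this generator, a uniform $\tau\neq 0$, and $K_{i,a}=(g^t,u^tg^{\mu_{i,a}})$ with a fresh uniform $t$ for each entry. For uniform $w$, the pairs
$$(w,\ \text{random key pointing to }w)\quad\text{and}\quad(w,\ \text{random blank key}) \tag{2}$$
are indistinguishable, up to a factor $2d(\lambda+1)$ in the advantage. This is the usual hybrid argument for ElGamal encryption. A DDH challenge $(p,u,v,v')$ supplies one entry $(v,v'g^{\mu_{i,a}})$, which is either correctly distributed or uniform in $G^2$. Changing one entry at a time turns both distributions in (2) into the same one.

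For a pair $e=(v,s)\in\mathbb F_p^2$, let $\mathrm{Com}(e)=g^vu^s$ and $\mathrm{val}(e)=v$. Two distinct pairs with the same commitment reveal the trapdoor, as $\tau=(v-v')/(s'-s)$.

The map $\iota(a)=\min(a,2p+1-a)\bmod p$ is injective on $G$, because $-1$ is not a square modulo $2p+1$. For $a_1,\dots,a_n\in G$, define $\mathrm{Hash}(a_1,\dots,a_n)=v_n$, where
$$v_0=1,\qquad v_t=\mathrm{Com}(\iota(v_{t-1}),\iota(a_t)).$$
Two distinct tuples of equal length with the same hash also reveal $\tau$. Indeed, the last step at which the arguments of $\mathrm{Com}$ differ is a collision.

### 2.3 Shares

Fix a key. We use the tree whose nodes are the strings over $[\lambda]$ of length at most $d$. Its root is $\emptyset$, its leaves are called *addresses*, and a node of length $d-j$ has *height* $j$.

Define vector spaces over $\mathbb F_p$ by
$$\mathcal Z_0=\mathbb F_p^2,\qquad \mathcal W_i=\mathcal Z_{i-1}\times(\mathbb F_p^2)^\lambda\times\mathbb F_p,\qquad \mathcal Z_i=\mathbb F_p^2\times\mathcal W_i\qquad(1\le i\le d).$$
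Their dimensions are $O(d\lambda)$. Every $z\in\mathcal Z_i$ begins with a pair, called its *head*, and $\mathrm{val}(z)$ means the value of that pair.

Define homomorphisms from these spaces to powers of $G$ by $\Phi_0=\mathrm{Com}$ and
$$\Psi_i(z,e_1,\dots,e_\lambda,\rho)=\Big(\Phi_{i-1}(z),\ \mathrm{Com}(e_1),\dots,\mathrm{Com}(e_\lambda),\ (g,u)^\rho K_{i,0}^{\mathrm{val}(z)}\prod_{a=1}^\lambda K_{i,a}^{\mathrm{val}(e_a)}\Big),$$
$$\Phi_i(e,W)=\big(\mathrm{Com}(e),\Psi_i(W)\big).$$

A *record* $B_\nu$ for an internal node $\nu$ of length $i-1$ consists of elements $C_{\nu,0},\dots,C_{\nu,k-1}$ of the codomain of $\Psi_i$, and *digests* $M_{\nu,1},\dots,M_{\nu,\lambda}\in G$. Following the formula for $\Psi_i$, we name the parts of the first element
$$C_{\nu,0}=(T_\nu,\ Y_{\nu,1},\dots,Y_{\nu,\lambda},\ E_\nu).$$
If the key points to $w$ and $C_{\nu,0}=\Psi_i(z,e_1,\dots,e_\lambda,\rho)$, then
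$$\mathrm{Dec}(E_\nu)=g^{\mathrm{val}(e_{w_i})-\mathrm{val}(z)}. \tag{3}$$

A *share* consists of a key $\pi$, an address $\alpha$, a record for each proper prefix of $\alpha$, and a vector $z\in\mathcal Z_d$. Its *header* is $(\pi,B_\emptyset)$. Shares with given $(\lambda,k,d)$ are encoded as strings of one common length $\ell=O(\lambda^5)$.

Put $T_\alpha=\Phi_d(z)$. The share is *valid* if every nonempty prefix $\nu a$ of $\alpha$ satisfies
$$T_{\nu a}=\Big(Y_{\nu,a},\ \prod_{j=0}^{k-1}C_{\nu,j}^{\,a^j}\Big), \tag{4}$$
and also $M_{\nu,a}=\mathrm{Hash}(B_{\nu a})$ when $\nu a\ne\alpha$. Whether a string is a valid share can be decided in polynomial time without $\tau$.

For a valid share $\sigma$, let $\mathrm{Read}(\sigma)=1$ if
$$g^{\mathrm{val}(z)}=g\cdot\prod_{\nu\text{ a proper prefix of }\alpha}\mathrm{Dec}(E_\nu),$$
and let $\mathrm{Read}(\sigma)=0$ otherwise. This is computable in polynomial time given $\tau$.

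The procedure $\mathrm{DEAL}(\pi,y)$ shares a bit $y$ as follows.

1. Set $z_\emptyset=(y,s)$, with $s$ uniform in $\mathbb F_p$.
2. Visit the internal nodes from the root down. At a node $\nu$ of length $i-1$, choose pairs $e_{\nu,1},\dots,e_{\nu,\lambda}$, a scalar $\rho_\nu$, and $W_{\nu,1},\dots,W_{\nu,k-1}\in\mathcal W_i$, all uniformly and independently. Set
$$W_{\nu,0}=(z_\nu,e_{\nu,1},\dots,e_{\nu,\lambda},\rho_\nu),\qquad C_{\nu,j}=\Psi_i(W_{\nu,j}),\qquad z_{\nu a}=\Big(e_{\nu,a},\sum_{j=0}^{k-1}a^jW_{\nu,j}\Big).$$
3. From the leaves up, set $M_{\nu,a}=\mathrm{Hash}(B_{\nu a})$, or $M_{\nu,a}=1$ if $\nu a$ is a leaf.
4. For each address $\alpha$, in lexicographic order, output the share with these records and the vector $z_\alpha$.

DEAL takes time $\lambda^{d+O(1)}$ and does not use $\tau$. Since $\Psi_i$ is a homomorphism, its $\lambda^d$ shares are valid, and they have a common header. If $\pi$ points to $w$, then (3) telescopes along the path to $w$, so the share at $w$ reads as $y$.

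### 2.4 The hypothesis classes

**Lemma 1** *Let $\lambda\geq 4$ be a power of two and let $1\le j\le\lambda$. To every binary string $b$ of length at most $\lambda$ one can assign a set $\Gamma_j(b)\subseteq[\lambda]^j$, listable in time $\lambda^{O(1)}$, with the following property. If $A\subseteq[\lambda]^j$ has density at most $1-1/\lambda$, then fewer than $\lambda^{2j}$ strings $b$ satisfy $\Gamma_j(b)\subseteq A$.*

**Proof:** Encode the strings injectively in $2\lambda^2$ bits. Take the extractor with that source length, output length $j\log\lambda$ and error $1/(2\lambda)$. Let $\Gamma_j(b)$ be the set of its outputs on $b$ over all $\lambda^{O(1)}$ seeds. Suppose $\lambda^{2j}$ strings had $\Gamma_j(b)\subseteq A$. The uniform source on them has min-entropy $2j\log\lambda$, yet its output always lies in $A$. That output is at distance at least $1/\lambda$ from uniform, a contradiction. □

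Let $\pi$ point to $w$, and write its trapdoor as a $\lambda$-bit string. The set $R(\pi)$ of *inspected addresses* consists of $w$, the address $1^d$, and all addresses
$$w_1\cdots w_{d-j}\,\alpha',\qquad\text{where } 1\le j\le d,\quad \alpha'\in\Gamma_j(b),\quad b\text{ is a prefix of }\tau .$$
Fix an absolute integer constant $\kappa$ such that $|R(\pi)|\le\lambda^\kappa$ and $\ell\le\lambda^\kappa$ always hold.

List $R(\pi)$ in lexicographic order as $\alpha_1,\dots,\alpha_r$. Define $h_\pi(\sigma_1,\dots,\sigma_r)=1$ if and only if all of the following hold:

1. each $\sigma_t$ is a valid share with key $\pi$ and address $\alpha_t$;
2. all the $\sigma_t$ have the same header;
3. the share with address $w$ reads as 1.

The class $H_r$ consists of the constant 0 and all $h_\pi$ such that $\pi$ points to some address and $|R(\pi)|=r<k^d$. It does not depend on $f$. Different keys give hypotheses with disjoint positive sets, so $r_{VC}\le1$. At fixed accuracy, Ng's bound for ORDERED-FS with exact search is therefore $O(r\log f)$ examples.

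## 3 Main Results

The same notion drives the upper and lower bounds. Given a set $A$ of addresses, call a leaf *good* if it lies in $A$. Call an internal node *good* if at least $k$ of its children are good. All other nodes are *bad*. By induction on the height $j$:

* a good node has at least $k^j$ leaves of $A$ below it;
* a bad node has at least $(\lambda-k)^j$ leaves outside $A$ below it.

### Bound for learning without feature selection

The next lemma says that an input passing the inspection gives away its label or its trapdoor. It holds for arbitrary inputs, including those made by an adversary who knows the trapdoor.

**Lemma 2** *There is a polynomial-time algorithm* OPEN *that takes a list of $n$ valid shares with a common header, and returns the trapdoor of their key $\pi$, a bit, or "fail." It returns a bit only if $n\ge k^d$.*

*Suppose $\pi$ points to $w$ and every address of $R(\pi)$ occurs in the list. Then* OPEN *returns either the trapdoor, or a bit equal to $\mathrm{Read}(\sigma)$ for every listed share $\sigma$ with address $w$.*

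**Proof:** Define good nodes with respect to the set $A$ of listed addresses. The algorithm runs the following steps, and stops as soon as it finds $\tau$.

*Step 1: compare records.* Suppose two shares carry different records for one node, and take a shortest such node. It is not the root, and both shares carry the same record for its parent. By validity the two records have the same hash, which reveals $\tau$. From now on, each internal node above a listed address has a single record.

*Step 2: interpolate.* Working upwards, compute for each good node $\nu$ a vector $z_\nu$ with $\Phi_{|\nu|}(z_\nu)=T_\nu$. At a leaf, take the vector of any share with that address.

At a good internal node $\nu$ of length $i-1$, choose $k$ good children $\nu a$, $a\in I$, and write $z_{\nu a}=(e'_a,W'_a)$. By (4), $\Psi_i(W'_a)=\prod_jC_{\nu,j}^{a^j}$. Since $p>\lambda$, Lagrange interpolation gives scalars $\theta_a$ such that $\sum_{a\in I}\theta_aa^j$ is 1 for $j=0$ and is 0 for $0<j<k$. Hence
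$$\Psi_i\Big(\sum_{a\in I}\theta_aW'_a\Big)=C_{\nu,0}.$$
Name the parts of this sum $(z_\nu,e_{\nu,1},\dots,e_{\nu,\lambda},\rho_\nu)$. Then $\Phi_{i-1}(z_\nu)=T_\nu$, and $\mathrm{Com}(e_{\nu,a})=Y_{\nu,a}$ for every $a$.

*Step 3: compare openings.* For each good internal node $\nu$ and each good child $\nu a$, compare $e_{\nu,a}$ with the head of $z_{\nu a}$. If $\nu a$ is a leaf, do this for the vector of every share with that address. By (4), both pairs have commitment $Y_{\nu,a}$. So any disagreement reveals $\tau$.

*Step 4: decode from missing shares.* For each bad node $\nu$ that has a good child, let $j$ be its height and let $A_\nu=\{\alpha':\nu\alpha'\in A\}$. Start with a list $\mathcal L_0$ holding the empty string, and form
$$\mathcal L_t=\{b\in\mathcal L_{t-1}\times\{0,1\}:\ \Gamma_j(b)\subseteq A_\nu\},\qquad t=1,\dots,\lambda .$$
Test each member of $\mathcal L_\lambda$ for being the discrete logarithm of $u$.

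*Step 5: answer.* If the root is bad, return "fail." Otherwise return 1 if $\mathrm{val}(z_\emptyset)=1$, and 0 if not.

A good root requires $n\ge k^d$, as claimed.

Only the running time of Step 4 needs comment. It treats at most $nd$ nodes. Since $\nu$ is bad, (1) shows that $A_\nu$ has density at most $1-(1-k/\lambda)^j\le1-1/\lambda$. Lemma 1 then gives $|\mathcal L_t|<\lambda^{2j}$. Since $\nu$ has a good child, $k^{j-1}\le n$. Using $\lambda\le k^2$, we get $\lambda^{2j}\le\lambda^2n^4$. So all the lists have polynomial size.

Now suppose $\pi$ points to $w$ and $R(\pi)\subseteq A$. The leaf $w$ is good. If some prefix of $w$ is bad, then the longest such prefix $\nu$ has a good child. By the definition of $R(\pi)$, every prefix $b$ of $\tau$ satisfies $\Gamma_j(b)\subseteq A_\nu$. So Step 4 finds $\tau$.

Thus, if Step 5 is reached, all prefixes of $w$ are good and all comparisons in Step 3 agreed. Let $\sigma$ be any listed share with address $w$, and let $z$ be its vector. Equation (3) telescopes along the path to $w$ and gives
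$$\prod_\nu\mathrm{Dec}(E_\nu)=g^{\mathrm{val}(z)-\mathrm{val}(z_\emptyset)}.$$
Hence $\mathrm{Read}(\sigma)=1$ exactly when $\mathrm{val}(z_\emptyset)=1$. □

**Theorem 1** *The following hold without any hardness assumption.*

*(a) There is a polynomial-time algorithm $L$ that, given any labeled sample restricted to any $r$ features, minimizes training error over $H_r$.*

*(b) There is a learner such that, for every target $c(x)=h(x|_F)$ with $h\in H_r$ and $|F|=r\geq 1$, and for every distribution,*
$$O\Big(\frac{r\log f+\log(1/\delta)}{\epsilon}\Big)$$
*noiseless examples suffice for error at most $\epsilon$ with probability $1-\delta$. Its running time is polynomial in the total length of the examples.*

*In both parts the output hypothesis can be evaluated in polynomial time.*

**Proof:** (a) Run OPEN on each example whose $r$ features are valid shares with a common header. Whenever it returns a trapdoor, decrypt the key and check whether it defines a hypothesis $h_\pi\in H_r$. If so, keep $h_\pi$ as a candidate, represented by $(\pi,\tau)$. Return the best of these candidates and the constant 0.

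Suppose $h_\pi\in H_r$ is positive on some example. That example contains all addresses of $R(\pi)$, and it has only $r<k^d$ shares. By Lemma 2, OPEN returns $\tau$, so $h_\pi$ is a candidate. Every other member of $H_r$ agrees with the constant 0 on the sample.

(b) We give an online learner. It predicts 0 until it sees a positive example $x^*$, which costs at most one mistake. From then on we know that $h=h_\pi$ for some $\pi$. The learner runs Winnow on the following $f^2+2f$ bits, each computable in polynomial time.

* $V_j(x)=1$ if $x_j$ and $x^*_j$ are valid shares with the same key and the same address.
* $Q_{jj'}(x)=1$ if $x_j$ and $x_{j'}$ are valid shares with the same header.
* $P_j(x)$ is 0 if $x_j$ is invalid. Otherwise, run OPEN on all valid features of $x$ that have the header of $x_j$. If OPEN returns a bit, $P_j(x)$ is that bit. If it returns the trapdoor, $P_j(x)=\mathrm{Read}(x_j)$. If it fails, $P_j(x)=0$.

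Let $j^*\in F$ be the feature at which the target requires address $w$. We claim that, on every input,
$$c=P_{j^*}\wedge\bigwedge_{j\in F}\big(V_j\wedge Q_{jj^*}\big).$$
Since $x^*$ is positive, the conjunction over $F$ expresses exactly conditions 1 and 2 in the definition of $h_\pi$. When these conditions hold, the list used by $P_{j^*}$ contains all addresses of $R(\pi)$. Lemma 2 then gives $P_{j^*}(x)=\mathrm{Read}(x_{j^*})$, which is condition 3.

So $c$ is a monotone conjunction of at most $2r+1$ of these bits, and the learner makes $O(r\log f)$ mistakes. The online to batch conversion finishes the proof. □

### Bound for efficient feature selection

For a set $F$ of addresses, define good nodes with respect to $F$. Let $F^+$ be the set of leaves that have a good prefix, counting the leaf itself as a prefix.

The good nodes with no good proper prefix have disjoint subtrees. Such a node of height $j$ covers $\lambda^j$ leaves, at least $k^j$ of which lie in $F$. Hence
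$$|F^+|/\lambda^d\le|F|/k^d. \tag{5}$$

**Lemma 3** *Suppose that either (i) $\pi$ points to some $w\notin F^+$, or (ii) $\pi$ is blank and $|F|<k^d$. Then the shares with addresses in $F$ have exactly the same joint distribution under $\mathrm{DEAL}(\pi,0)$ and $\mathrm{DEAL}(\pi,1)$.*

**Proof:** In case (i), let $\chi_\nu$ be 1 on the prefixes of $w$ and 0 elsewhere. In case (ii), let it be 1 at the root only. In both cases $\chi$ vanishes at good nodes and at their children. Also, for every internal node $\nu$ of length $i-1$,
$$\mu_{i,0}\chi_\nu+\sum_{a=1}^\lambda\mu_{i,a}\chi_{\nu a}=0. \tag{6}$$

Collect $y$ and all the random choices of DEAL into one vector $\omega$ over $\mathbb F_p$. Every $z_\nu$ and $W_{\nu,j}$ is linear in $\omega$, so every $C_{\nu,j}$ is a homomorphic image of $\omega$. We will construct a vector $\omega^*$ for which $y=1$, every $C_{\nu,j}$ is the identity, and $z_\alpha=0$ for all $\alpha\in F$.

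This suffices. Adding $\omega^*$ is a bijection from the vectors with $y=0$ to those with $y=1$. It preserves all the $C_{\nu,j}$, hence all the digests, and hence all the shares in $F$.

Let $e^*=(1,-1/\tau)$, so that $\mathrm{Com}(e^*)=1$. We build $\omega^*$ from the root down, maintaining three properties:

* the head of $z_\nu$ is $\chi_\nu e^*$;
* $\Phi_{|\nu|}(z_\nu)$ is the identity;
* $z_\nu=0$ if $\nu$ is good.

The root is bad in both cases, so $z_\emptyset=e^*$ has all three properties.

At an internal node $\nu$ of length $i-1$, set $e_{\nu,a}=\chi_{\nu a}e^*$. By (6), the product $K_{i,0}^{\chi_\nu}\prod_aK_{i,a}^{\chi_{\nu a}}$ decrypts to 1. It therefore equals $(g,u)^t$ for a unique $t\in\mathbb F_p$. Set $\rho_\nu=-t$. Then $\Psi_i(W_{\nu,0})$ is the identity. If $\nu$ is good, then in fact $W_{\nu,0}=0$.

Define a polynomial $q(X)=\sum_jq_jX^j$ by
$$q(X)=1\ \text{ if $\nu$ is good},\qquad q(X)=\prod_{a:\ \nu a\text{ good}}(1-X/a)\ \text{ if $\nu$ is bad}.$$
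In either case $\deg q<k$ and $q_0=1$. Set $W_{\nu,j}=q_jW_{\nu,0}$. Then every $C_{\nu,j}$ is the identity, and
$$z_{\nu a}=\big(\chi_{\nu a}e^*,\ q(a)W_{\nu,0}\big).$$
The first two properties clearly pass to $\nu a$. If $\nu a$ is good, then $\chi_{\nu a}=0$, and either $W_{\nu,0}=0$ or $q(a)=0$. So the third property passes as well. □

Fix a constant $\xi\in(0,1/2]$. We consider two settings, each with a *size bound* and a threshold $t_0$.

* **Setting I.** DDH holds. The size bound is $f^\xi$, and $t_0=(1-\xi)f$.
* **Setting II.** Subexponential DDH holds. The size bound is $(\log f)^{O(1)}$, and $t_0=f^{1-\xi}$. The exponent may depend on $\xi$ and $\beta$.

**Theorem 2** *In either setting, for an infinite sequence of values of $f$, there is a random learning problem $(c,D)$, samplable in time polynomial in $f$, with the following properties. The labels are balanced, and $c(x)=h(x|_R)$ for some $h\in H_r$ and $|R|=r$. Both $r$ and the length of each feature are within the size bound.*

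*For every randomized algorithm that draws examples and runs in time polynomial in $f$:*

*(a) If it outputs a set $F$ of at most $t$ features, then with probability at least $1-t/t_0-f^{-\omega(1)}$, the tuple $x|_F$ is independent of $c(x)$ under $D$.*

*(b) If it outputs a set $F$ of fewer than $t_0$ features and a circuit $\hat h$ with input $x|_F$, then for every constant $b>0$,*
$$\varepsilon(\hat h)\ge\tfrac12-f^{-b}$$
*except with negligible probability.*

*Probabilities are over the problem, the examples and the algorithm's coins.*

**Proof:** We may assume that $\xi$ and $\beta$ are rational. Let $\lambda$ run over large powers of two, and let $f=\lambda^d$.

In Setting I, take $d=\lceil\kappa/\xi\rceil$ and $k=\lceil(1-\xi/d)\lambda\rceil$. For large $\lambda$ we have $(1-k/\lambda)^d\ge(\xi/2d)^d\ge1/\lambda$, so (1) holds. Also $k^d\ge(1-\xi)f$ and $\lambda^\kappa\le f^\xi$.

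In Setting II, let $\zeta=\min(\beta,\xi)/2$, and take $d=\lfloor\lambda^\zeta\rfloor$ and $k=\lfloor\lambda/2d\rfloor$. For large $\lambda$ we have $k\ge\lambda^{1-\xi}$ and $(1-k/\lambda)^d\ge1/2$. So (1) holds and $k^d\ge f^{1-\xi}$. Moreover $\lambda^\zeta\le\log f=o(\lambda^\beta)$, so $\lambda^\kappa$ is polylogarithmic in $f$.

In both settings, $\lambda^\kappa<t_0\le k^d$ for large $\lambda$. In both, algorithms running in time polynomial in $f$ distinguish the pairs in (2) only with negligible advantage.

Identify the features with the addresses in lexicographic order. Draw a uniform $w$ and a random key $\pi$ pointing to $w$. Let $D$ be the law of $\mathrm{DEAL}(\pi,y)$ for a uniform bit $y$, and let $c(x)=h_\pi(x|_{R(\pi)})$. By Section 2.3, $c(x)=y$ always.

Since DEAL does not use the trapdoor, we can run the algorithm on examples $(\mathrm{DEAL}(\pi,y),y)$ for any given key, including a blank one. In doing so we enforce its time bound, and we replace any illegal output by the empty set and a constant circuit.

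(a) With a blank key, the output $F$ is independent of $w$. By (5), $\Pr[w\in F^+]\le t/k^d\le t/t_0$. Given $w$ and $F$, this event can be tested in polynomial time. So its probability changes only negligibly when the key points to $w$. Outside this event, Lemma 3(i) gives independence.

(b) With a blank key, Lemma 3(ii) shows that $\hat h$ predicts $y$ with error exactly $1/2$. Consider the test that measures the error of $\hat h$ on $\lceil f^{2b+1}\rceil$ fresh examples, and accepts if it is below $1/2-f^{-b}/2$.

By Hoeffding's inequality, the test accepts a blank key with probability at most $e^{-f/2}$. When the key points to $w$ and $\varepsilon(\hat h)<1/2-f^{-b}$, it accepts with probability at least $1-e^{-f/2}$. By the indistinguishability of (2), the event $\varepsilon(\hat h)<1/2-f^{-b}$ has negligible probability. □

In Setting I, both parts are tight up to the factor $1-\xi$. For (a), the share at $w$ determines the label under $D$, and a uniformly random set of $t$ features contains it with probability $t/f$. For (b), the learner of Theorem 1 succeeds with all $f$ features.

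The theorem also determines what search heuristics can achieve in Ng's bound.

**Corollary 1** *On the problems of Theorem 2, let any polynomial-time search choose a set $F$, of any size, from a polynomial-size training set $S$. Except with negligible probability, $L(S|_F)$ is zero on the whole support of $D$, and so has error $1/2$. For a search over sets of size $r$, the gap $\varepsilon_+(r)$ to the optimal training error is then the fraction of positive examples in $S$.*

**Proof:** Under $D$, each feature always carries the key $\pi$ and its own address. So a hypothesis from any of our classes, applied to any feature set, is either zero on the support of $D$ or is $h_\pi$ applied to $R(\pi)$. In the second case $L$ has produced a circuit of error 0 on $r<t_0$ features. By Theorem 2(b), this has negligible probability. The optimal training error over sets of size $r$ is 0. □

### Bound for Boolean features

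In Theorem 2(a), a lucky guess can find an informative set. We can make such luck negligible, and make the features Boolean, if we allow the class to depend on a fixed layout of the features.

**Theorem 3** *In either setting, for an infinite sequence of values of $f$, there is a class $\mathcal C_f$ of functions on $\{0,1\}^f$ with the following properties. Each function depends on at most $r$ features, with $r$ within the size bound.*

*(a) $\mathcal C_f$ is learnable in polynomial time, under every distribution, from $O((r\log f+\log(1/\delta))/\epsilon)$ noiseless examples.*

*(b) There is a polynomial-time samplable random problem $(c,D)$, with $c\in\mathcal C_f$ and balanced labels, on which selection fails. If a polynomial-time algorithm draws examples and outputs a set $F$ of at most $f^{1-\xi}$ features, then, except with negligible probability, $x|_F$ is independent of $c(x)$ under $D$.*

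**Proof:** Arrange $f=\ell\lambda^{d+1}$ bits into blocks $(i,\alpha)$ of length $\ell$, for $i\in[\lambda]$ and $\alpha\in[\lambda]^d$. Put $r=\lambda^{2\kappa+1}$.

In Setting I, take $d$ to be a large constant and $k=\lceil(1-1/2d)\lambda\rceil$, so that $k^d\ge\lambda^d/2$. In Setting II, use the parameters of the previous proof with $\xi/2$ in place of $\xi$. We have $\lambda^d\le f\le\lambda^{d+\kappa+1}$. So in both settings, for large $\lambda$, the parameters are admissible, $r$ is within the size bound, and
$$f^{1-\xi}\le k^d/2,\qquad \log f=o(\lambda).$$
As before, time polynomial in $f$ gives only negligible advantage in (2).

A concept is given by keys $\pi_1,\dots,\pi_\lambda$ with these parameters, pointing to addresses $w^1,\dots,w^\lambda$. Its value is 1 if and only if both of the following hold:

1. for every $i$, the blocks $(i,\alpha)$ with $\alpha\in R(\pi_i)$ are valid shares with key $\pi_i$, address $\alpha$ and a common header;
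2. the readings of the blocks $(i,w^i)$, $i\in[\lambda]$, have odd parity.

Such a concept depends on at most $r$ bits.

(a) Predict 0 until the first positive example. Its blocks $(i,1^d)$ display all the keys $\pi_i$. Let $V_{i,\alpha}(x)=1$ if blocks $(i,\alpha)$ and $(i,1^d)$ of $x$ are valid shares with key $\pi_i$ and equal headers, and the former has address $\alpha$. Condition 1 is the conjunction of the $V_{i,\alpha}$ over all $i$ and all $\alpha\in R(\pi_i)$.

For each $i$, run OPEN on the blocks with $V_{i,\alpha}(x)=1$. If it returns a bit, keep that bit. If it returns the trapdoor, decrypt $w^i$ and keep the reading of the listed share at $w^i$. Keep 0 if anything fails. Let $P(x)$ be the parity of the $\lambda$ kept bits.

By Lemma 2, $P$ expresses condition 2 whenever condition 1 holds. So the target is a monotone conjunction of at most $r$ out of at most $f$ efficiently computable bits. Winnow and the online to batch conversion apply as before.

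(b) Draw $\lambda$ independent pairs $(w^i,\pi_i)$ as in Theorem 2. To generate an example, draw independent uniform bits $y_i$ and fill the blocks $(i,\cdot)$ with $\mathrm{DEAL}(\pi_i,y_i)$. The label is $y_1\oplus\dots\oplus y_\lambda$.

Let $F_i$ be the set of addresses $\alpha$ such that $F$ meets block $(i,\alpha)$. By (5), each $F_i^+$ has density at most $1/2$. If all the keys are replaced by blank ones, then $F$ is independent of $(w^1,\dots,w^\lambda)$, and
$$\Pr\big[w^i\in F_i^+\text{ for every }i\big]\le2^{-\lambda}=f^{-\omega(1)}.$$
This event can be tested in polynomial time. Applying (2) to one key at a time shows that it is also negligible with the true keys.

Outside this event, some $i$ has $w^i\notin F_i^+$. By Lemma 3(i), the shares at $F_i$ are independent of $y_i$. The other copies are generated independently. So $y_i$ remains uniform given $x|_F$ and all the other $y_j$, and the label is independent of $x|_F$. □

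## 4 Discussion and Conclusions

Ng's analysis shows that, with unlimited search, selecting features is enough to obtain logarithmic sample complexity. Under the assumptions above, that guarantee has no general polynomial-time counterpart. This remains so when the base learner is exact and efficient, when the bound is attainable efficiently by another method, and when the selector may keep far more features than the target uses. In Setting II, polylogarithmically many examples suffice for efficient learning, and the target reads polylogarithmically many features, yet an efficient learner must keep $f^{1-\xi}$ of them.

Some hardness assumption is unavoidable. Since $L$ runs in polynomial time, the search in ORDERED-FS is an NP optimization problem, and it would be easy if P = NP.

The result has several limits. Our classes are artificial, and our efficient learners are proved correct only for noiseless labels. The irrelevant features in the hard problems are irrelevant in the sense that the target ignores them, but jointly they determine the label. Membership queries would also defeat these problems, since one could spoil the shares of a positive example one at a time.

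Three questions remain open. Do one-way functions suffice in place of DDH? Can the threshold $(1-\xi)f$ be combined with polylogarithmic $r$ and polylogarithmic feature length? And does the separation hold for a class that both has Boolean features and is closed under permuting them?
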